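\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\tr}{\op{tr}}
\newcommand{\col}{\op{col}}
\newcommand{\avg}{\op{avg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\title{The bit complexity of equilibrium seeking in high-dimensional\\ strongly monotone games under partial-decision information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

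\begin{abstract}
We study how many bits the agents of a stochastic generalized Nash equilibrium problem must exchange when they communicate only with their neighbors. For strongly monotone games with condition number $\kappa$, we prove that accuracy $\eps$ requires $\Omega(d\kappa\log(1/\eps))$ bits across every cut of the network with at least $d$ decision variables on each side, provided that $\kappa$ exceeds an absolute constant and $d$ exceeds a fixed polynomial in $\kappa/\eps$. The bound holds for all randomized protocols, with arbitrary messages and unlimited local computation and sampling. A quantized splitting algorithm attains it up to a constant factor on balanced cuts of trees and cycles, when the shared constraints are few. In the corresponding regime for aggregative games, our bounds differ by a factor logarithmic in the number of agents.
\end{abstract}

\section{Introduction}
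In a stochastic generalized Nash equilibrium problem (SGNEP), each agent minimizes an expected cost that depends on the decisions of the others, subject to constraints that they all share. Under partial-decision information, an agent does not observe those decisions and has to learn about them from its neighbors in a graph. Franci and Grammatico \cite{FG} formulated this problem and solved it, for strongly monotone games, with preconditioned forward-backward algorithms. As in the deterministic literature \cite{Pavel,BBG}, their agents transmit an estimate of the whole decision profile at every iteration. For aggregative games they use shorter messages, of the size of the aggregate, because of the burden of exchanging full estimates.

This leaves a basic question: how much of this traffic is necessary? Suppose that the game has $n$ decision variables and condition number $\kappa$. Extragradient-type methods reach accuracy $\eps$ in $O(\kappa\log(1/\eps))$ iterations, so about $n\kappa\log(1/\eps)$ numbers cross a link. The answer itself fits in $O(n\log(1/\eps))$ bits. Moreover, each agent knows its own cost function completely. It could send best responses, curvature information, random sketches or any other summary, and such messages might remove the factor $\kappa$.

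The available lower bounds do not exclude this possibility. Those that grow with the condition number count rounds of methods whose iterates obey a span restriction \cite{AS,Kovalev}, or count queries to a prescribed oracle \cite{BHSW}. For arbitrary messages, the approach of Tsitsiklis and Luo \cite{TL} gives bounds of order $n\log(1/\eps)$ per agent for convex optimization, with no polynomial dependence on the condition number; see also \cite{KA}. Larger bounds are known for linear systems without a polynomial bound on the condition number \cite{VWW} and for finite games without monotonicity \cite{BR}.

In this paper we show that, in high dimension, the factor $\kappa$ cannot be removed. Our contributions are the following.
\begin{itemize}
\item Every protocol sends $\Omega(d\kappa\log(1/\eps))$ bits across each cut that separates two groups of agents with at least $d$ variables each, if $\kappa\ge10^5$, $\eps\le1/4$ and $d\ge\kappa^{80}\eps^{-8}$ (Theorem~\ref{th_lower}). Deterministic quadratic games suffice. To the best of our knowledge, this is the first lower bound for strongly monotone games that is polynomial in $\kappa$ per variable and places no restriction on the messages.
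\item A quantized algorithm solves strongly monotone SGNEPs with $O(n\kappa\log(1/\eps))$ expected bits per edge, plus a term due to the shared constraints (Theorem~\ref{th_upper}). Hence, on a path or cycle of $N$ agents of equal dimension, with few shared constraints and in the above regime, the optimal total is $\Theta(Nn\kappa\log(1/\eps))$.
\item For aggregative games, the dimension of the aggregate replaces $d$ and $n$ in these bounds. The lower bound is for cuts that halve the population, and the upper bound loses a factor $\log N$ (Theorem~\ref{th_agg}).
\item In the same regime, we obtain lower bounds for agents coupled only through constraints and for distributed quadratic minimization (Corollary~\ref{cor_other}).
\end{itemize}

The difficulty is that an approximate equilibrium of our hard games can be \emph{verified} with $O(d\log(\kappa/\eps))$ bits. We therefore have to use the way in which a transcript is produced. We follow the conditional expectation of the interaction matrix given the messages sent so far. Its squared Frobenius norm is at most of the order of the number of bits per variable. After a small modification of the protocol, its powers also have almost zero trace. Such a matrix behaves like a nilpotent matrix of low index, and this is incompatible with knowing the equilibrium.

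The modification is a form of the pinning technique for reducing correlations \cite{Montanari,Eldan}. The first nontrivial case of the trace estimate is close in spirit to the lower bound for estimating correlations in \cite{HLPS}. We also use Carleman's resolvent inequality \cite[Section XI.6]{DS}. The algorithm combines known ingredients: the forward-reflected-backward step \cite{MT,KLL}, increasing batches \cite{FG,LS}, and unbiased rounding with variable-length coding \cite{QSGD}. Compression for variational inequalities is also studied in \cite{Beznosikov}.

\medskip\noindent\textbf{Paper organization.} Section~\ref{sec_pre} collects preliminaries and Section~\ref{sec_setup} describes the model. The results for network games and aggregative games are stated in Sections~\ref{sec_net} and~\ref{sec_agg}. Section~\ref{sec_fund} proves a fundamental lemma on two-party linear systems. Sections~\ref{sec_pnet} and~\ref{sec_pagg} contain the proofs of the theorems, and Section~\ref{sec_end} concludes.

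\section{Preliminaries and notation}\label{sec_pre}
We write $\norm\cdot$ for the Euclidean and operator norms, $\fro\cdot$ for the Frobenius norm, $\langle X,Y\rangle=\tr(X^\top Y)$, and $e_1$ for the first coordinate vector. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. All maps are measurable.

\medskip\noindent\textbf{Two-party protocols.} In a deterministic protocol, the bits sent so far determine who speaks next and whether the protocol has ended. Each bit is a function of the earlier bits and of the speaker's input. Complete transcripts form a prefix-free set, and the inputs consistent with a partial transcript form a product set. In particular, independent inputs remain independent given a partial transcript, and a message leaves the conditional law of the listener's input unchanged. A randomized protocol also depends on a shared random seed.

\medskip\noindent\textbf{Random orthogonal matrices.} Given $U,V$ in the orthogonal group $\mathrm O(d)$, we set
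\begin{equation}\label{eq_W}
W=\begin{bmatrix}0&U\\V&0\end{bmatrix}\in\mathrm O(2d).
\end{equation}
The next estimate follows from a standard Gaussian comparison.

\begin{lemma}\label{lem_mean}
Let $U,V$ be independent and Haar distributed. For every event $\mc A$ of probability $p>0$, it holds that $\fro{\EE[W|\mc A]}^2\le(6/d)\ln(1/p)$.
\end{lemma}
\begin{proof}
A standard Gaussian $d\times d$ matrix has polar decomposition $G=U|G|$, with $U$ Haar distributed and independent of $|G|$. By invariance, $\EE|G|=aI$. We have $\EE\tr|G|^2=d^2$ and $\EE\tr|G|^4=d^2(2d+1)\le3d^3$. H\"older's inequality gives $d^6\le(ad)^2\,3d^3$, so $a^2\ge d/3$. Since $U=\EE[G|U]/a$, Jensen's inequality and the independence of $U,V$ give $\EE e^{\langle H,W\rangle}\le e^{3\fro H^2/(2d)}$ for every $H$. With $Y=\EE[W|\mc A]$, it follows that $e^{\langle H,Y\rangle}\le p^{-1}e^{3\fro H^2/(2d)}$. Take $H=dY/3$.
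\end{proof}

\section{Stochastic generalized Nash equilibrium problems with digital communication}\label{sec_setup}
\subsection{Problem setup}
Agent $i\in\mc I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\RR^{n_i}$. Let $n=\sum_in_i$ and $x=\col(x_1,\dots,x_N)$. The game is
\begin{equation}\label{eq_game}
\forall i\in\mc I:\qquad\min_{x_i}\ \EE[f_i(x,\xi_i)]+g_i(x_i)\quad\text{s.t.}\quad Ax\le b,
\end{equation}
where $A=[A_1,\dots,A_N]\in\RR^{m\times n}$ and $b=\sum_ib_i$. We allow $m=0$.

\begin{assum}[Costs]\label{as_cost}
Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain $\Omega_i$. Each $\EE[f_i(x,\xi_i)]$ is convex and differentiable in $x_i$. The pseudogradient $\FF(x)=\col((\nabla_{x_i}\EE[f_i(x,\xi_i)])_{i\in\mc I})$ is $\mu$-strongly monotone and $\ell$-Lipschitz continuous on $\RR^n$. We set $\kappa=\ell/\mu$.
\end{assum}

\begin{assum}[Sampling]
Each agent can draw independent copies of $\xi_i$. For every $x\in\RR^n$, the sampled gradients $\nabla_{x_i}f_i(x,\xi_i)$ are unbiased and $\sum_i\EE\norm{\nabla_{x_i}f_i(x,\xi_i)-\FF_i(x)}^2\le\sigma^2$.
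\end{assum}

\begin{assum}[Equilibrium and scale]\label{as_kkt}
With $g(x)=\sum_ig_i(x_i)$, there are $x^*$ and $\lambda^*$ such that $\norm{x^*}\le1$ and
\begin{equation}\label{eq_kkt}
0\in\FF(x^*)+\partial g(x^*)+A^\top\lambda^*,\qquad0\le\lambda^*\perp b-Ax^*\ge0 .
\end{equation}
A number $\Gamma\ge2$ bounds $N$, $m$, $\kappa$, $1/\ell$, $\norm A$, $\norm{\lambda^*}_\infty$ and $\norm{A_ix_i-b_i}$ for all $i$ and $x_i\in\Omega_i$.
\end{assum}

The point $x^*$ is the unique variational equilibrium of \eqref{eq_game}, which is the one sought in \cite{FG}. The conditions \eqref{eq_kkt} hold under the usual constraint qualifications, and $\norm{x^*}\le1$ fixes the unit of length. The number $\Gamma$ enters our bounds only through logarithms.

\subsection{Communication model}
The agents are the vertices of a connected undirected graph $\mc G=(\mc I,\mc E)$. The graph, the dimensions and the constants $\mu,\ell,\sigma,\Gamma$ are public. The data $f_i,g_i,A_i,b_i$ and the samples of $\xi_i$ are private to agent $i$.

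A \emph{protocol} runs for an arbitrary finite number of rounds and may use a shared random seed. In each round, each agent sends a binary word to each neighbor. This word is any function of the agent's private information, the seed and the words it has received. It belongs to a prefix-free set that is determined by the round, the seed and the earlier traffic on that edge. The set may consist of the empty word alone. Thus links may stay idle, but silence does not carry information for free. At the end, agent $i$ outputs its own decision $x_i^{\rm out}$.

\begin{defn}
A protocol is \emph{$\eps$-accurate} on a class of games if $\PP(\norm{x^{\rm out}-x^*}\le\eps)\ge3/4$ for every game in the class. Its \emph{cost} on $\mc E'\subseteq\mc E$ is the supremum, over the class, of the expected number of bits sent on $\mc E'$. Unless stated otherwise, the class consists of all games that satisfy Assumptions~\ref{as_cost}--\ref{as_kkt} with the given public data.
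\end{defn}

\section{Bit complexity of network games}\label{sec_net}
\subsection{Lower bound for all protocols}
Our lower bounds hold in the regime
\begin{equation}\label{eq_regime}
\kappa\ge10^5,\qquad0<\eps\le1/4,\qquad d\ge\kappa^{80}\eps^{-8},
\end{equation}
and with the constant $c=1/16000$. We have not optimized these numbers. For $\mc S\subseteq\mc I$, let $n_{\mc S}=\sum_{i\in\mc S}n_i$.

\begin{theorem}\label{th_lower}
Let $\mc S,\mc T\subset\mc I$ be disjoint and let \eqref{eq_regime} hold with $d=\min\{n_{\mc S},n_{\mc T}\}$. Then every $\eps$-accurate protocol has
\begin{itemize}
\item[(i)] cost at least $c\,d\kappa\ln(1/\eps)$ on every set of edges whose removal disconnects $\mc S$ from $\mc T$;
\item[(ii)] cost at least $c\op{dist}_{\mc G}(\mc S,\mc T)\,d\kappa\ln(1/\eps)$ on $\mc E$.
\end{itemize}
This remains true for the class of deterministic quadratic games with $\FF(x^*)=0$.
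\end{theorem}
\begin{proof}See Section~\ref{sec_plower}.\end{proof}

\begin{remark}
For quadratic games some relation between $d$ and $\kappa$ is necessary. Two agents can simply exchange the matrices of our hard instances, to sufficient precision, with $O(d^2\log(d\kappa/\eps))$ bits.
\end{remark}

\subsection{Quantized algorithm for network games}
Fix a spanning tree of $\mc G$ and set
\[
\alpha=\frac1{6\ell},\quad\theta=\frac1{6\kappa},\quad\beta=1+\frac\theta2,\quad q_k^2=\theta\beta^{-k},\quad M_k=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\ell^2q_k^2}\Big\rceil\Big\}.
\]
Each agent keeps its exact decision $x_i^k$ private, and all agents hold the same rounded estimate $\hat x^k$ of the profile. \emph{Random rounding} replaces each coordinate by its floor or its ceiling, preserving the mean. An integer $z$ is encoded by a prefix-free word of length $O(\log(2+|z|))$.

\begin{alg}[Quantized forward-reflected-backward]\label{algo}\mbox{}\\
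Initialization: $x^0=\hat x^0=0$, with the convention $F^{-1}=F^0$.\\
Iteration $k\ge0$: Agent $i$
\begin{itemize}
\item[(1)] Computes the average $F_i^k$ of $\nabla_{x_i}f_i(\hat x^k,\xi_i)$ over $M_k$ new samples, and defines
\[
x_i(\lambda)=\op{prox}_{\alpha g_i}\big[x_i^k-\alpha(2F_i^k-F_i^{k-1}+A_i^\top\lambda)\big].
\]
\item[(2)] Agrees with the others, by the procedure of Lemma~\ref{lem_dual}, on $\lambda^k\in[0,\Gamma]^m$ such that
\begin{equation}\label{eq_dual}
\langle\lambda-\lambda^k,Ax(\lambda^k)-b\rangle\le\ell q_k^2\qquad\text{for all }\lambda\in[0,\Gamma]^m,
\end{equation}
and sets $x_i^{k+1}=x_i(\lambda^k)$. No agreement is needed if $m=0$.
\item[(3)] Obtains $z_i^{k+1}$ by random rounding of $\sqrt n\,(x_i^{k+1}-\hat x_i^k)/q_{k+1}$ and broadcasts it along the tree. Then it sets $\hat x^{k+1}=\hat x^k+q_{k+1}z^{k+1}/\sqrt n$.
\end{itemize}
\end{alg}

Unlike the algorithms in \cite{FG}, this one uses several communication rounds per iteration, since messages are relayed along the tree.

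\begin{theorem}\label{th_upper}
Let Assumptions~\ref{as_cost}--\ref{as_kkt} hold. The iterates of Algorithm~\ref{algo} satisfy $\EE\norm{x^k-x^*}^2\le10\beta^{-k}$ and converge to $x^*$ almost surely. For $\eps\le1/4$, stopping after $K=\lceil\log_\beta(40/\eps^2)\rceil$ iterations gives an $\eps$-accurate protocol whose cost on each tree edge is
\[
O\big((n+m^2\log^2(\Gamma/\eps))\,\kappa\log(1/\eps)\big).
\]
Each agent draws $O(\kappa\log(1/\eps)+\sigma^2/(\mu\eps)^2)$ samples.
\end{theorem}
\begin{proof}See Section~\ref{sec_pupper}.\end{proof}

\begin{corollary}
Let $\mc G$ be a path or a cycle, let $n_i=n/N$ for all $i$, let $m^2\log^2(\Gamma/\eps)\le n$, and let \eqref{eq_regime} hold with $n/4$ in place of $d$. Then the optimal total cost of an $\eps$-accurate protocol is $\Theta(Nn\kappa\log(1/\eps))$.
\end{corollary}
\begin{proof}
Number the agents along the graph. Let $\mc S$ be the first $\lceil N/4\rceil$ agents and let $\mc T$ be its translate by $\lfloor N/2\rfloor$. These sets are at distance at least $(N-1)/4$. Apply Theorems~\ref{th_lower}(ii) and~\ref{th_upper}.
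\end{proof}

\section{Bit complexity of aggregative games}\label{sec_agg}
The game is \emph{aggregative} if $n_i=\bar n$ for all $i$ and the costs have the form $f_i(x_i,\avg(x),\xi_i)$, where $\avg(x)=\frac1N\sum_jx_j$. Agent $i$ then needs only $\hat x_i^k$ and $\avg(\hat x^k)$. In step (3) of Algorithm~\ref{algo}, it is therefore enough to add the integer vectors $z_i^{k+1}$ along the tree and to send their sum back.

\begin{theorem}\label{th_agg}
Consider the aggregative games that satisfy Assumptions~\ref{as_cost}--\ref{as_kkt}, and let $\eps\le1/4$.
\begin{itemize}
\item[(i)] With the above change, the protocol of Theorem~\ref{th_upper} is $\eps$-accurate and its cost on each tree edge is $O\big((\bar n\log N+m^2\log^2(\Gamma/\eps))\,\kappa\log(1/\eps)\big)$.
\item[(ii)] Let $N$ be even and let \eqref{eq_regime} hold with $d=\lfloor\bar n/2\rfloor$. For every set $\mc S$ of $N/2$ agents, every $\eps$-accurate protocol has cost at least $c\,d\kappa\ln(1/\eps)$ on the edges between $\mc S$ and $\mc I\setminus\mc S$.
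\end{itemize}
\end{theorem}
\begin{proof}See Section~\ref{sec_pagg}.\end{proof}

\section{Complexity analysis: A fundamental lemma}\label{sec_fund}
Let $\rho=(\kappa-1)/(\kappa+1)$. For $\kappa\ge3$ we have $1/(1-\rho)\le\kappa$ and $\ln(1/\rho)\le3/\kappa$. Alice holds $(U,v_1)$ and Bob holds $(V,v_2)$, both in $\mathrm O(d)\times\RR^d$. With $W$ as in \eqref{eq_W} and $v=\col(v_1,v_2)$, they seek the solution $u^*=\col(u_1^*,u_2^*)$ of
\begin{equation}\label{eq_sys}
(I-\rho W)u=v .
\end{equation}
Each of the two blocks of the output is produced by one designated party and need not be known to the other.

\begin{lemma}\label{lem_fund}
Let \eqref{eq_regime} hold. Suppose that, on every input with $\norm{u^*}\le1$, a randomized protocol sends at most $B$ bits in expectation and outputs a point within distance $\eps$ of $u^*$ with probability at least $3/4$. Then $B\ge c\,d\kappa\ln(1/\eps)$.
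\end{lemma}

Before the proof, we record two direct consequences.

\begin{corollary}\label{cor_other}
Let \eqref{eq_regime} hold. In each of the following problems, with solution in the unit ball of $\RR^{2d}$, two agents need $c\,d\kappa\ln(1/\eps)$ expected bits in the worst case to reach distance $\eps$ with probability $3/4$:
\begin{itemize}
\item[(i)] the game with costs $\frac12\norm{x_i}^2$ and shared constraints $A_1x_1+A_2x_2=b_1+b_2$, where $[A_1,A_2]$ is square and has condition number at most $\kappa$;
\item[(ii)] the minimization of the sum of two privately known convex quadratics, where the Hessian of the sum has condition number at most $\kappa^2$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), give Bob $A_1=\col(I,-\rho V)$ and $b_1=\col(0,v_2)$, and give Alice $A_2=\col(-\rho U,I)$ and $b_2=\col(v_1,0)$. For (ii), use $\norm{u_1-\rho Uu_2-v_1}^2$ and $\norm{u_2-\rho Vu_1-v_2}^2$. In both cases the solution is that of \eqref{eq_sys}, and the singular values of $I-\rho W$ lie in $[1-\rho,1+\rho]$.
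\end{proof}

Part (ii) shows that, in high dimension, the square root of the condition number is necessary in the communication model of \cite{TL}.

\subsection{Traces of the conditional mean}
The first step concerns matrix martingales whose increments square to zero. In our application this holds because a message changes only one block of the conditional mean of $W$.

\begin{lemma}\label{lem_trace}
Let $X$ be a random real square matrix with $\norm X\le1$, let $(\mc F_k)_{k=0}^L$ be a filtration, and set $Y_k=\EE[X|\mc F_k]$ and $\Delta_k=Y_k-Y_{k-1}$. Let $S\ge1$ and $0<\nu\le S^{-2}$. Suppose that $Y_0=0$, that $\EE\fro{Y_L}^2\le S$, and that for all $k$ and all matrices $H$,
\begin{equation}\label{eq_pure}
\Delta_k^2=0,\qquad\op{Var}(\langle H,X\rangle\,|\,\mc F_k)\le\nu\fro H^2 .
\end{equation}
Let $\chi_k$ be the indicator of $\{\max_{j\le k}\fro{Y_j}^2\le S\}$. Then, for every integer $t\ge1$,
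\[
\EE\big[\chi_L\,|\tr Y_L^t|\big]\le4t^2S^{3/2}\nu^{1/4}.
\]
\end{lemma}
\begin{proof}
The increments are nilpotent, so $\tr Y_L=0$. Let $t\ge2$.

\emph{One step.} Write $Y=Y_{k-1}$, $\Delta=\Delta_k$ and $Y(s)=Y+s\Delta$, so that $\norm{Y(s)}\le1$ for $s\in[0,1]$. We have
\[
\frac{\mathrm d^2}{\mathrm ds^2}\tr Y(s)^t=t\sum_{i+j=t-2}\tr\big(Y(s)^i\Delta Y(s)^j\Delta\big).
\]
Since $\Delta^2=0$, the terms with $i=0$ or $j=0$ vanish, and $Y(s)\Delta Y(s)=Y\Delta Y$. Each remaining trace is thus at most $\fro{Y\Delta Y}\fro\Delta$ in absolute value. Taylor's formula gives
\begin{equation}\label{eq_taylor}
\big|\tr Y_k^t-\tr Y_{k-1}^t-t\tr(Y_{k-1}^{t-1}\Delta_k)\big|\le\tfrac{t^2}2\fro{Y_{k-1}\Delta_kY_{k-1}}\fro{\Delta_k}.
\end{equation}

\emph{Freezing the coefficients.} Let $h=S^{1/2}\nu^{1/4}\le1$. Call time $0$ a reset and set $Z_0=0$. For $k\ge1$, set $Z_k=Z_{k-1}$ if $\fro{Y_k-Z_{k-1}}\le h$. Otherwise call $k$ a reset and set $Z_k=Y_k$. Then $\fro{Y_k-Z_k}\le h$ for all $k$. Martingale increments between successive stopping times are orthogonal. Hence the expected number of resets is at most $1+S/h^2\le2S/h^2$, and $\EE\sum_k\fro{\Delta_k}^2\le S$.

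Let $\mc L_Z$ be either of the linear maps $\Delta\mapsto Z\Delta Z$ and $\Delta\mapsto\tr(Z^{t-1}\Delta)$. If $\norm Z\le1$ and $\fro Z^2\le S$, its squared Hilbert--Schmidt norm is at most $S^2$. By orthogonality and \eqref{eq_pure}, for every $j$,
\[
\chi_j\,\EE\Big[\sum_{k>j}\fro{\mc L_{Y_j}\Delta_k}^2\,\Big|\,\mc F_j\Big]\le\chi_j\,\EE\big[\fro{\mc L_{Y_j}(X-Y_j)}^2\,\big|\,\mc F_j\big]\le\nu S^2 .
\]
The event that $j$ is a reset belongs to $\mc F_j$. Summing over the resets, we obtain
\[
\EE\sum_k\chi_{k-1}\fro{\mc L_{Z_{k-1}}\Delta_k}^2\le2\nu S^3/h^2=2h^2S .
\]
Replacing $Z_{k-1}$ by $Y_{k-1}$ changes the value of the first map by at most $2h\fro{\Delta_k}$, and that of the second by at most $(t-1)h\fro{\Delta_k}$. Therefore
\[
\EE\sum_k\chi_{k-1}\fro{Y_{k-1}\Delta_kY_{k-1}}^2\le12h^2S,\qquad
\EE\sum_k\chi_{k-1}\big(\tr(Y_{k-1}^{t-1}\Delta_k)\big)^2\le2t^2h^2S .
\]

\emph{Summation.} If $\chi_L=1$, then all the $\chi_k$ equal $1$. Sum \eqref{eq_taylor} with these factors inserted. The terms $t\chi_{k-1}\tr(Y_{k-1}^{t-1}\Delta_k)$ are martingale differences, so their sum has $L^1$ norm at most $\sqrt2\,t^2h\sqrt S$. By the Cauchy--Schwarz inequality, the remainders have expected sum at most $\sqrt3\,t^2hS$. The total is at most $4t^2hS$.
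\end{proof}

\subsection{Small traces exclude an accurate solution}
The second step is deterministic. Let $P=I-e_1e_1^\top$.

\begin{lemma}\label{lem_alg}
Let $\kappa\ge10^5$ and $0<\omega\le1/\kappa$. Let $Y$ be a real square matrix with $\norm Y\le1$, $\tr Y=0$, $\fro Y^2\le\kappa\ln(1/\omega)/30$ and
\begin{equation}\label{eq_small}
\sum_{t\ge1}\frac{\rho^t}t\big(|\tr Y^t|+|\tr(YP)^t|\big)\le\omega^6 .
\end{equation}
Then no vector $u$ satisfies both
\begin{equation}\label{eq_two}
\norm{u-\rho Yu-e_1}\le\omega^3\qquad\text{and}\qquad\norm{Y^\top(u-e_1)-\rho u}\le\omega^3 .
\end{equation}
\end{lemma}
\begin{proof}
Let $t_0=\lfloor\kappa\ln(1/\omega)/3\rfloor$. Then $\rho^{t_0}\ge\omega$ and $\fro Y^2\le t_0/8$. We bound $\norm{Y^{t_0}}$ from above and from below.

\emph{Upper bound.} For complex $z$, let $s_j$ be the singular values of $I-zY$. The norm of the adjugate $\op{adj}(I-zY)$ is the product of all the $s_j$ except the smallest. We have $s_j^2\le e^{s_j^2-1}$, and $\sum_j(s_j^2-1)=|z|^2\fro Y^2$ because $\tr Y=0$. This gives Carleman's inequality
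\[
\norm{\op{adj}(I-zY)}\le\exp\big(\tfrac12+\tfrac12|z|^2\fro Y^2\big).
\]
By Cauchy's estimate on $|z|=2$, the coefficient of $z^{t_0}$ in this matrix polynomial has norm at most $2^{-t_0}e^{1/2+t_0/4}\le\omega^4$.

For $|z|\le\rho$ we have $\det(I-zY)=\exp(-\sum_{t\ge1}z^t\tr Y^t/t)$, which is within $2\omega^6$ of $1$ by \eqref{eq_small}. Hence
\[
\norm{\op{adj}(I-zY)-(I-zY)^{-1}}\le2\omega^6\norm{(I-zY)^{-1}}\le2\kappa\omega^6 .
\]
Cauchy's estimate on $|z|=\rho$ now yields
\begin{equation}\label{eq_up}
\norm{Y^{t_0}}\le\omega^4+2\kappa\omega^6\rho^{-t_0}\le3\omega^4 .
\end{equation}

\emph{Lower bound.} Let $\psi_t=e_1^\top Y^te_1$. The determinant formula for a rank-one update gives
\[
\psi(z):=\sum_{t\ge0}\psi_tz^t=e_1^\top(I-zY)^{-1}e_1=\frac{\det(I-zYP)}{\det(I-zY)}.
\]
By \eqref{eq_small}, $|\psi(z)-1|\le2\omega^6$ for $|z|\le\rho$. Thus $|\psi_t|\le2\omega^5$ for $1\le t\le t_0$.

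Suppose that $u$ satisfies \eqref{eq_two}, and put $a_t=u^\top Y^te_1$. The first inequality in \eqref{eq_two} implies
\[
\norm u\le\frac{1+\omega^3}{1-\rho}\le\kappa,\qquad a_0\ge\psi(\rho)-\kappa\omega^3\ge\frac34 .
\]
Taking the inner product of $Y^\top(u-e_1)-\rho u$ with $Y^te_1$, we obtain from the second inequality that $|a_{t+1}-\psi_{t+1}-\rho a_t|\le\omega^3$. Consequently,
\[
a_{t_0}\ge\tfrac34\rho^{t_0}-\kappa(\omega^3+2\omega^5)\ge\omega/2 .
\]
It follows that $\norm{Y^{t_0}}\ge\omega/(2\kappa)\ge\omega^2/2$, which contradicts \eqref{eq_up}.
\end{proof}

\subsection{Short protocols rarely certify a solution}
A complete transcript is \emph{certifying} if there is a vector $u$ such that $\norm{u-\rho Wu-e_1}\le\omega^3$ for every input $(U,V)$ that produces this transcript.

\begin{lemma}\label{lem_cert}
Let $\kappa\ge10^5$, $0<\omega\le1/\kappa$, $d\ge\omega^{-80}$ and $R=\kappa\ln(1/\omega)/200$. Let Alice and Bob hold independent Haar matrices $U$ and $V$. For every deterministic protocol with at most $Rd$ bits, the transcript is certifying with probability less than $\omega^5$.
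\end{lemma}
\begin{proof}
Pad the protocol to exactly $L=\lfloor Rd\rfloor$ bits. Set $\nu=\omega^{68}$, $S=5(R+2)$ and $b_0=\lceil\log_2(3d)\rceil$. The hypotheses imply
\[
S\le\kappa\ln(1/\omega)/30\le\omega^{-2},\qquad b_0/d\le d^{-79/80}\le\omega^{79}.
\]

\emph{Extra messages.} We insert messages after each original bit. Suppose that Alice has just spoken. As long as there is an $H$ with $\fro H=1$ such that $\langle H,U\rangle$ has variance greater than $\nu$ given the current transcript, she does the following. She takes one such $H$, fixed in advance for this transcript, and announces which interval of a fixed grid of width $\sqrt\nu$ contains $\langle H,U\rangle$. Since $|\langle H,U\rangle|\le\sqrt d$ and $\nu\ge1/d$, this takes $b_0$ bits. Bob does the same with $V$ after each of his bits. The conditional laws are determined by the transcript, so this is again a two-party protocol. Its original bits are unchanged. We disregard transcripts of probability zero.

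Let $Q$ be the number of extra messages. After an extra message, the conditional variance of the announced linear form is at most $\nu/4$. The message therefore moves the conditional mean of $W$ by at least $3\nu/4$ in expected squared Frobenius norm. This mean is a bounded martingale, so $\EE Q<\infty$, and its final value $Y$ satisfies $\frac34\nu\,\EE Q\le\EE\fro Y^2$.

In the other direction, apply Lemma~\ref{lem_mean} to each complete transcript. The entropy of a prefix-free random word is at most $\ln2$ times its expected length, so
\[
\tfrac34\nu\,\EE Q\le\EE\fro Y^2\le5\,(R+b_0\,\EE Q/d).
\]
Since $5b_0/d\le\nu/4$, we get $\EE Q\le10R/\nu$. In particular, $b_0\,\EE Q/d\le\omega^9$ and $\EE\fro Y^2\le S$.

\emph{The martingale.} Let $\mc F_k$ be generated by the transcript up to the end of the extra messages that follow the $k$-th original bit, and let $Y_k=\EE[W|\mc F_k]$, so that $Y_L=Y$. Only one party speaks between times $k-1$ and $k$. Hence $Y_k-Y_{k-1}$ is supported on one off-diagonal block, and its square is zero.

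At time $0$, every linear form of unit norm in $U$ or in $V$ has variance $1/d\le\nu$. The extra messages restore the bound $\nu$ for the speaker at every later time, and the law of the listener's matrix does not change. Since $U$ and $V$ are conditionally independent, \eqref{eq_pure} holds for $X=W$. As $P$ is a diagonal projection, the hypotheses of Lemma~\ref{lem_trace} hold for $X=WP$ too.

\emph{A typical transcript.} The extended transcript has length at most $(R+1)d$, except with probability $\omega^9$. There are at most $2^{(R+1)d}$ complete transcripts of such length. Those among them of probability less than $2^{-(R+2)d}$ have total probability at most $2^{-d}$. Let $\mc A$ be the event that neither exception occurs. On $\mc A$, every prefix of the transcript has probability at least $2^{-(R+2)d}$, so Lemma~\ref{lem_mean} gives $\fro{Y_kP}^2\le\fro{Y_k}^2\le S$ for all $k$. By Lemma~\ref{lem_trace},
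\[
\EE\Big[\mathbf 1_{\mc A}\sum_{t\ge1}\frac{\rho^t}t\big(|\tr Y^t|+|\tr(YP)^t|\big)\Big]\le8S^{3/2}\nu^{1/4}\kappa^2\le8\omega^{12}.
\]
By Markov's inequality, $Y$ satisfies all the hypotheses of Lemma~\ref{lem_alg}, except with probability at most $\omega^9+2^{-d}+8\omega^6<\omega^5$.

Finally, suppose that the original transcript is certifying, with vector $u$. Since $W$ is orthogonal, every consistent input satisfies
\[
\norm{W^\top(u-e_1)-\rho u}=\norm{u-\rho Wu-e_1}\le\omega^3 .
\]
Taking conditional expectations given the extended transcript yields \eqref{eq_two}. By Lemma~\ref{lem_alg}, this can happen only on the exceptional event.
\end{proof}

\subsection{Proof of the fundamental lemma}
We use iterative refinement to turn an $\eps$-accurate protocol into one that certifies a solution.

\begin{proof}[Proof of Lemma~\ref{lem_fund}]
Extend the given protocol arbitrarily to inputs with $\norm{u^*}>1$, and stop it when it would exceed $4B$ bits. If $\norm{u^*}\le1$, the truncated protocol succeeds with probability at least $1/2$.

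Let $J\ge1$ be the least integer with $\omega:=\eps^{J/10}\le1/\kappa$. Then $\omega\ge\eps^{1/10}/\kappa$, so $d\ge\omega^{-80}$. Given $U$ and $V$, the parties approximate $y^*=(I-\rho W)^{-1}e_1$ by public vectors $y^j$. Put $y^0=0$ and $r_j=\kappa(2\eps)^j$, and note that $\norm{y^*}\le r_0$.

At stage $j=0,\dots,J-1$, they run the truncated protocol, with a new seed, on
\[
v=\big(e_1-(I-\rho W)y^j\big)/r_j .
\]
Each party can compute its own block of $v$, and the solution is $(y^*-y^j)/r_j$. Each block of the output is projected onto the unit ball of $\RR^d$, rounded to an $(\eps/2)$-net of that ball with at most $(1+4/\eps)^d$ points, and published. If $\tilde u$ is the published vector, they set $y^{j+1}=y^j+r_j\tilde u$.

If $\norm{y^j-y^*}\le r_j$, then $\norm{y^{j+1}-y^*}\le r_{j+1}$ with probability at least $1/2$. Since $2\eps\le\sqrt\eps\le1/2$, with probability at least $2^{-J}\ge\omega^5$ we have
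\[
\norm{y^J-\rho Wy^J-e_1}\le2r_J\le2\kappa\omega^5\le\omega^3/2 .
\]
At the end, each party sends one bit to say whether its block of this residual has norm at most $\omega^3/2$. If both answer yes, the transcript is certifying.

For Haar inputs, we can fix the seeds so that the transcript is still certifying with probability at least $\omega^5$. The resulting deterministic protocol sends at most
\[
J\big(4B+2\lceil d\log_2(1+4/\eps)\rceil\big)+2\le J\big(4B+8d\ln(1/\eps)\big)
\]
bits. By Lemma~\ref{lem_cert}, this number exceeds $d\kappa\ln(1/\omega)/200=Jd\kappa\ln(1/\eps)/2000$. Since $8\le\kappa/4000$, we conclude that $B\ge d\kappa\ln(1/\eps)/16000$.
\end{proof}

\section{Complexity analysis for network games}\label{sec_pnet}
\subsection{Proof of the lower bound}\label{sec_plower}
\begin{proof}[Proof of Theorem~\ref{th_lower}]
Take an instance of \eqref{eq_sys} with $\norm{u^*}\le1$. Identify $u_1$ with $d$ coordinates owned by $\mc S$, and $u_2$ with $d$ coordinates owned by $\mc T$. Extend $W$, $v$ and $u^*$ by zeros to $\RR^n$. Let $g_i$ be the indicator function of the unit ball, let $A=0$ and $b_i=\mathbf 1_m/N$, and set
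\[
f_i(x)=\frac\ell{1+\rho}\Big(\tfrac12\norm{x_i}^2-x_i^\top(\rho Wx+v)_i\Big).
\]
The vector $(Wx)_i$ does not depend on $x_i$, so $\FF(x)=\frac\ell{1+\rho}(x-\rho Wx-v)$. Since $\norm W\le1$, this map is $\ell$-Lipschitz continuous and $\mu$-strongly monotone. The equilibrium is $x^*=u^*$, with $\lambda^*=0$. The data of $\mc S$ depend only on $(U,v_1)$, those of $\mc T$ depend only on $(V,v_2)$, and all other data are fixed.

(i) Remove the given edges. Alice simulates the agents that are still connected to $\mc S$, and Bob simulates the rest. In each round they exchange, in a fixed order, the words that cross between these two groups. This is a two-party protocol for \eqref{eq_sys}, so Lemma~\ref{lem_fund} applies.

(ii) For $j=1,\dots,\op{dist}_{\mc G}(\mc S,\mc T)$, consider the edges joining the vertices at distance $j-1$ from $\mc S$ to those at distance $j$. These sets of edges are disjoint, and each disconnects $\mc S$ from $\mc T$. The parties choose $j$ uniformly with the shared seed and proceed as in (i). Their expected number of bits is at most the total cost divided by $\op{dist}_{\mc G}(\mc S,\mc T)$.
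\end{proof}

\subsection{Convergence and cost of Algorithm~\ref{algo}}\label{sec_pupper}
We first implement step (2) by the center-of-gravity method. We use Gr\"unbaum's theorem \cite{Grunbaum}: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

\begin{lemma}\label{lem_dual}
Let $\zeta=\min\{1,\ell q_k^2\}$. The agents can agree on a $\lambda^k$ that satisfies \eqref{eq_dual} by sending $O(m^2\log^2(\Gamma/\zeta))$ bits on each tree edge.
\end{lemma}
\begin{proof}
The map $\lambda\mapsto Ax(\lambda)-b$ is the gradient of the concave dual function $\varphi$ of the proximal subproblem. It is bounded by $\Gamma^2$ and Lipschitz continuous with constant $\alpha\norm A^2\le\Gamma^3$. The box $[0,\Gamma]^m$ has diameter at most $\Gamma^2$. Let $\varphi^*$ be the maximum of $\varphi$ on the box, and put $\tau=\zeta^2/(64\Gamma^7)$.

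All agents keep the same polytope, initially the box, and try its centroid $\lambda$. They round the vectors $A_ix_i(\lambda)-b_i$, add them along the tree and send the sum back. With $O(m\log(\Gamma/\zeta))$ bits per edge, they all obtain the same $p$ with $\norm{p-\nabla\varphi(\lambda)}\le\tau/\Gamma^2$. If $\langle p,\lambda'-\lambda\rangle\le\zeta/2$ for all $\lambda'$ in the box, then \eqref{eq_dual} holds and they stop. Otherwise they intersect the polytope with $\{\lambda':\langle p,\lambda'-\lambda\rangle\ge0\}$.

In the second case, $\langle\nabla\varphi(\lambda),\lambda'-\lambda\rangle\ge\zeta/4$ for some $\lambda'$ in the box. Moving a fraction $\zeta/(4\Gamma^7)$ of the way towards $\lambda'$ increases $\varphi$ by at least $2\tau$, so $\varphi(\lambda)\le\varphi^*-2\tau$. By concavity, the cut retains every point of the box with value at least $\varphi^*-\tau$. These points include a copy of the box shrunk by the factor $\tau/\Gamma^4$ about a maximizer. By Gr\"unbaum's theorem, there are only $O(m\log(\Gamma/\zeta))$ trials.
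\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_upper}]
Let $e^k=\hat x^k-x^k$. Then $\norm{e^k}\le q_k$, and $e^k$ has zero mean given everything that precedes the rounding. Define $D^k=F^k-F^{k-1}$ and
\begin{gather*}
a_k=\EE\norm{x^k-x^*}^2,\qquad s_{k+1}=\EE\norm{x^{k+1}-x^k}^2,\qquad\delta_k=\alpha^2\EE\norm{D^k}^2,\\
\Phi_k=a_k-2\alpha\EE\langle D^k,x^k-x^*\rangle+2\delta_k .
\end{gather*}
By Young's inequality, $a_k/2\le\Phi_k\le2a_k+3\delta_k$. Also $\Phi_0\le1$.

\emph{One iteration.} From \eqref{eq_kkt} and \eqref{eq_dual} we get $\langle\lambda^k-\lambda^*,A(x^{k+1}-x^*)\rangle\ge-\ell q_k^2$. The monotonicity of $\partial g$ then gives
\[
2\big\langle x^{k+1}-x^k+\alpha\big(F^{k+1}-D^{k+1}+D^k-\FF(x^*)\big),\,x^{k+1}-x^*\big\rangle\le q_k^2/3 .
\]
The samples and the rounding are unbiased, so for every $j$,
\begin{align*}
\EE\langle F^j-\FF(x^*),x^j-x^*\rangle
&=\EE\langle\FF(\hat x^j)-\FF(x^*),\hat x^j-x^*\rangle-\EE\langle\FF(\hat x^j)-\FF(x^j),e^j\rangle\\
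&\ge\mu a_j-\ell q_j^2 .
\end{align*}
Combining these with $2\alpha|\langle D^k,x^{k+1}-x^k\rangle|\le\frac12\norm{x^{k+1}-x^k}^2+2\alpha^2\norm{D^k}^2$, we obtain
\[
\Phi_{k+1}-2\delta_{k+1}+\tfrac12s_{k+1}+2\theta a_{k+1}\le\Phi_k+\tfrac23q_k^2 .
\]
The choice of $M_j$ ensures $\EE\norm{F^j-\FF(x^j)}^2\le2\ell^2q_j^2$, and hence $3\delta_{k+1}\le\frac14s_{k+1}+q_k^2$. Add this to the last inequality and use $\theta\Phi_{k+1}\le2\theta a_{k+1}+\delta_{k+1}$. The result is
\begin{equation}\label{eq_rec}
(1+\theta)\Phi_{k+1}+\tfrac14s_{k+1}\le\Phi_k+2\theta\beta^{-k}.
\end{equation}

\emph{Convergence.} Since $(5+2\theta)\beta\le5(1+\theta)$, induction gives $\Phi_k\le5\beta^{-k}$, so $a_k\le10\beta^{-k}$. These bounds are summable, which proves almost sure convergence. Since $a_K\le\eps^2/4$, the output $x^K$ is $\eps$-accurate. Moreover, $K=\Theta(\kappa\log(1/\eps))$ and
\[
\sum_{k<K}M_k\le K+\frac{2\sigma^2\beta^K}{\ell^2\theta^2}=O\Big(K+\frac{\sigma^2}{\mu^2\eps^2}\Big).
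\]

\emph{Bits.} Multiplying \eqref{eq_rec} by $\beta^k$ and summing gives $\sum_{k<K}s_{k+1}/q_k^2\le4/\theta+8K=O(K)$. We also have $\norm{z^{k+1}}\le\sqrt n\,(\norm{x^{k+1}-x^k}+2q_k)/q_{k+1}$. As the $z^k$ are integer vectors,
\begin{equation}\label{eq_z}
\EE\sum_{k=1}^K\norm{z^k}_1\le\EE\sum_{k=1}^K\norm{z^k}^2=O(nK).
\end{equation}
Each coordinate of $z^k$ crosses each tree edge once, in a predetermined order. Step (3) thus costs $O(nK)$ expected bits per edge in total. For $k<K$ we have $q_k^2\ge\theta\eps^2/40$, so by Lemma~\ref{lem_dual} step (2) costs $O(Km^2\log^2(\Gamma/\eps))$ bits per edge in total.
\end{proof}

\section{Complexity analysis for aggregative games}\label{sec_pagg}
\begin{proof}[Proof of Theorem~\ref{th_agg}]
(i) The iterates are those of Algorithm~\ref{algo}. For each iteration $k$ and coordinate $j\le\bar n$, step (3) sends two integers on a tree edge, both of absolute value at most $\sum_i|[z_i^k]_j|$. By \eqref{eq_z}, the average of this quantity over $k$ and $j$ has expectation $O(N)$. By the concavity of the logarithm, the expected total length is $O(\bar nK\log N)$. The cost of step (2) is unchanged.

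(ii) Take an instance of \eqref{eq_sys} with $\norm{u^*}\le1$, and let $s=\sqrt{2/N}$. Define
\[
C_i=\begin{bmatrix}0&U\\U^\top&0\end{bmatrix},\ w_i=s\begin{bmatrix}v_1\\0\end{bmatrix}\quad(i\in\mc S),\qquad
C_i=\begin{bmatrix}0&V^\top\\V&0\end{bmatrix},\ w_i=s\begin{bmatrix}0\\v_2\end{bmatrix}\quad(i\notin\mc S),
\]
padded with zeros if $\bar n$ is odd. Choose $g_i$, $A$ and $b$ as in Section~\ref{sec_plower}. Up to the common factor $\ell/(1+\rho)$, let the costs be
\[
f_i(x_i,y)=\tfrac12x_i^\top\big(I+\rho(1+\tfrac2N)C_i\big)x_i-2\rho\,x_i^\top C_iy-w_i^\top x_i,\qquad y=\avg(x).
\]
Since $C_i$ is symmetric, the pseudogradient is, up to the same factor,
\[
\FF_i(x)=x_i-\rho\,C_i\big(2\avg(x)-x_i\big)-w_i .
\]
The map $x\mapsto\col((2\avg(x)-x_i)_{i\in\mc I})$ is a reflection, and $\norm{C_i}\le1$. Hence Assumption~\ref{as_cost} holds.

Substitution shows that $\FF$ vanishes at $x_i^*=s\col(u_1^*,0)$ for $i\in\mc S$ and $x_i^*=s\col(0,u_2^*)$ for $i\notin\mc S$. The linear map $u^*\mapsto x^*$ is an isometry. Its adjoint takes an $\eps$-approximation of $x^*$ to an $\eps$-approximation of $u^*$, whose first block depends only on the outputs of $\mc S$ and whose second block depends only on the other outputs. Alice simulates $\mc S$, Bob simulates its complement, and Lemma~\ref{lem_fund} applies.
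\end{proof}

\section{Conclusion}\label{sec_end}
In strongly monotone games that satisfy \eqref{eq_regime}, no choice of messages reduces the communication across a cut below order $\kappa\log(1/\eps)$ bits per variable on its smaller side. On paths and cycles with few shared constraints, maintaining a quantized estimate of the entire decision profile is therefore optimal up to a constant factor. We leave open the smallest dimension for which the lower bound holds, the total cost on well-connected graphs, and the factor $\log N$ for aggregative games.

\end{document}
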